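# Sharp Peak Bit Rates for Sampled Quadratic Performance of Linear Systems Under Bounded Packet Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how often packets of $p$ bits must be sent to keep a quadratic function of the state of an $n$-dimensional linear system below an exponential envelope of rate $\beta$, for every solution that starts below it. The first packet is sent at the initial time, and the designer may choose the quadratic function. For a single held input, we show that the guaranteed time $T$ between packets obeys

$$\Big(\operatorname{tr}A+\frac{n\beta}{2}\Big)T\le\max_{\omega>0}\ \ln\big(\coth(\omega)\tanh^n(2^p\omega)\big).$$

The same bound holds for all dynamic, event-triggered and multi-input controllers if $p=1$, or if $n$ is large enough given $p$. It is sharp when the envelope is imposed at the sampling instants, the plant is controllable from one input, and no mode decays faster than the envelope requires. In that case an explicit static controller is optimal. For fixed $p$, the peak rate $p/T$ so determined exceeds the volume bound of Tallapragada and Cortés by a factor of order $n^{1/(2^p-1)}$.

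## I. Introduction

A digital link limits the size of packets and how closely they can follow one another. A performance specification limits where the state may go in the meantime. Data-rate theorems relate the two by counting volume, so that every bit has the same value however the bits are grouped. Here we determine the value of a packet when the specification is quadratic and must hold from the initial time. It depends on the state dimension, and it can be far smaller than the volume count suggests.

*Literature Review:* The least average rate for stabilization is determined by the unstable eigenvalues [2], [3], with a shift when a decay rate is prescribed [4]. Tallapragada and Cortés [1] require $x^TPx$ to stay below an exponential envelope, using bounded packets and inter-transmission times bounded away from zero. They obtain the necessary rate $(\operatorname{tr}A+n\beta/2)\log_2e$ and the sufficient rate $n(\|A\|_\infty+\beta/2)\log_2e$. After their Proposition III.2, they point out that the necessary condition compares only volumes, and ask what follows from containment in the sublevel set. They also leave open how much dynamic controllers gain over static ones.

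Later work shows that the timing of events can lower the average rate [5], [6]. Exact alphabet sizes are known for moment stabilization [7], where no particular set has to be kept invariant. For invariance of a given set, lower bounds by volume appear in [8], cardinality bounds for polytopes in [9], and constructions with quantized inputs in [10].

The closest work is that of Elia and Mitter [11]. They show that the coarsest quantizer admitting a quadratic Lyapunov function for a single-input plant is logarithmic, with infinitely many levels. Finite versions follow by truncation [11] or dynamic scaling [12], and give sufficient numbers of levels. We know of no earlier exact count for general $n$ and $p$.

Geometrically, our problem is to cover an ellipsoid by few unit balls. Asymptotic estimates for such coverings appear in [13]. For two balls, our constant is the classical volume ratio of the ellipsoid method [14]. The optimality of collinear centers in high dimension resembles the "sausage" phenomena of finite packing and covering [15].

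*Statement of Contributions:* The first contribution is a necessary condition on the time between packets that holds for every quadratic function. The second is a static controller that meets it exactly for one held input, under the assumptions in the abstract. The third is that no other controller does better for one-bit packets, or for any fixed packet size in high enough dimension. Moreover, for each $\varepsilon>0$, the gain of other controllers is at most a factor $1+\varepsilon$ outside a finite set of dimensions and packet sizes.

The necessary conditions concern the peak rate, and apply to the continuous-time objective of [1]. Exact sufficiency is proved at the sampling instants. For the continuous-time objective, we match the bound up to an absolute constant for one-bit packets and real eigenvalues.

*Organization:* Section II states the problem. Section III derives the necessary conditions and Section IV the matching designs. Section V compares static with general controllers. Sections VI and VII give numerical values and conclusions. The appendix proves two auxiliary lemmas.

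*Notation:* We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, $\mathbb B$ for the closed unit ball of $\mathbb R^n$, and $|\mathbb S^{d-1}|$ for the area of the unit sphere of $\mathbb R^d$.

## II. Problem Statement

Consider the plant

$$\dot x=Ax+Bu+v,\qquad x\in\mathbb R^n,\quad u\in\mathbb R^m,\quad \|v(t)\|\le\nu,$$

with $n\ge2$. As in [1], let $V(x)=x^TPx$ with $P\succ0$, and let

$$V_d(t)=(V_d(0)-V_0)e^{-\beta t}+V_0,\qquad \beta>0,\quad V_d(0)>V_0\ge0 .$$

We take $\nu=V_0=0$ except in Theorem IV.1(ii). Throughout, we assume

$$H\triangleq\operatorname{tr}A+n\beta/2>0 .$$

A *scheme with $N\ge2$ symbols and dwell time $T$* transmits at times $0=t_0<t_1<\cdots$ with $t_{k+1}-t_k\ge T$. Each packet is one of $N$ symbols. The encoder sees the state and chooses the symbols and the later times. The decoder applies a locally integrable input, which may be any causal deterministic function of the symbols and their times. For $N=2^p$, the *peak rate* is $p/T$.

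Before the first packet, the decoder knows only that $V(x(0))\le V_d(0)$. Thus the information that initializes the decoder in [1] is counted here as one packet. We consider two objectives, each for all such initial states:

- **(O1)** $V(x(t))\le V_d(t)$ for all $t\ge0$.
- **(O2)** $V(x(t))\le V_d(t)$ for $t=T,2T,3T,\dots$

Objective (O1) is that of [1, Proposition III.2], and it implies (O2).

On $[0,T)$ the input is one of $N$ functions $u^1,\dots,u^N$. We say that the scheme has *rank at most $d$* if the vectors

$$w_j=\int_0^Te^{A(T-s)}Bu^j(s)\,ds$$

lie in an affine subspace of dimension $d$. Every scheme has rank at most $N-1$. A scheme that holds its input constant between packets has rank at most $m$.

Our results are expressed through the function

$$\psi(t)\triangleq\ln\coth t=2\sum_{i\ge0}\frac{e^{-(4i+2)t}}{2i+1},\qquad t>0 .$$

The series shows that $\psi$ is positive, decreasing and log-convex, with $\psi(t)\sim2e^{-2t}$ as $t\to\infty$. Together with the concavity of $\tanh$, it also gives

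$$\psi(t+s)\le e^{-2s}\psi(t)\quad(s\ge0),\qquad \psi(t)\le\ln N+\psi(Nt).\tag{1}$$

For real $n\ge1$, define

$$\ell(n,N)\triangleq\sup_{\omega>0}\ \{\psi(\omega)-n\psi(N\omega)\}.\tag{2}$$

The proof of the next result is in the appendix.

**Lemma II.1** *(Properties of the Threshold).* For $n>1$, the supremum in (2) is positive and attained. Moreover:

1. $\ell(n,2)=\ln(1+\frac1n)+\frac{n-1}{2}\ln(1-\frac1{n^2})<\frac1n$.
2. For fixed $N$ and $n\to\infty$, $\ell(n,N)\sim2(1-\frac1N)(nN)^{-1/(N-1)}$.
3. $\ln\dfrac{2N}{e\ln(2n+1)}\le\ell(n,N)\le\ln N$.

## III. Lower Bound on the Necessary Peak Rate

### A. Reduction to a Covering Problem

Let $L(n,N)$ be the supremum of $\ln|\det G|$ over invertible matrices $G$ such that $G\mathbb B$ can be covered by $N$ unit balls. Comparing volumes gives $L(n,N)\le\ln N$, which corresponds to the necessary rate of [1].

**Proposition III.1** *(Containment as Covering).* If a scheme meets (O2) for some $P$, then $HT\le L(n,N)$. If it has rank at most $d$, then some ellipsoid $G\mathbb B$ with $\det G=e^{HT}$ is covered by $N$ unit balls centered in an affine subspace of dimension $d$.

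*Proof.* Choose coordinates in which $\{V\le V_d(0)\}=\mathbb B$, and put $G=e^{\beta T/2}e^{AT}$. By (O2) at $t=T$, each $x\in\mathbb B$ satisfies $\|Gx+e^{\beta T/2}w_j\|\le1$ for some $j$. ∎

We next put such coverings in a normal form. Given $0<\omega_1\le\dots\le\omega_d$, let $\mu_i=\coth\omega_i$ and $D=\operatorname{diag}(\mu_1,\dots,\mu_d)$. For $a\in\mathbb R^d$, define the *cell*

$$C(a)=\{x\in\mathbb R^d:Q_a(x)\le0\},\qquad Q_a(x)=\|Dx-a\|^2-1-\|x\|^2 .$$

For $\Phi>0$, call $(\Phi;\omega_1,\dots,\omega_d)$ *coverable* if $N$ cells cover the ball $\|x\|\le\sinh\Phi$. Deleting the last $\omega_i$ preserves coverability: set the last coordinate of $x$ to zero and drop that of each $a$.

The following lemma is a form of Schwarz symmetrization. Its proof is in the appendix.

**Lemma III.2** *(Normal Form).* Let $G\mathbb B$ be covered by $N$ unit balls centered in an affine subspace of dimension $d$, with $1\le d<n$. If $0\le h<\ln|\det G|$, then there is a coverable $(\Phi;\omega_1,\dots,\omega_{d'})$ with $1\le d'\le d$ and

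$$h<\sum_{i=1}^{d'}\psi(\omega_i)-n\psi(\Phi).\tag{3}$$

In one dimension, a change of variable gives all cells the same length.

**Lemma III.3** *(Cells on a Line).* Let $d=1$, $\omega=\omega_1$ and $a=\sinh\alpha/\sinh\omega$. Then

$$C(a)=\{\sinh\phi:|\phi-\alpha|\le\omega\}.$$

Hence $(\Phi;\omega)$ is coverable if and only if $\Phi\le N\omega$.

*Proof.* The point $\sinh\phi$ lies in $C(a)$ exactly when $|\coth\omega\sinh\phi-a|\le\cosh\phi$. After multiplication by $\sinh\omega$, this reads $\sinh(\phi-\omega)\le\sinh\alpha\le\sinh(\phi+\omega)$. ∎

### B. A Measure That Gives All Cells Equal Mass

In higher dimension, the role of the length $d\phi$ is played by the measure

$$\mathsf m(dx)=(1+\|x\|^2)^{-d/2}\,dx .$$

The reason is Newton's theorem that a shell between concentric homothetic ellipsoids exerts no attraction in its cavity [16]. We include the short argument.

**Lemma III.4** *(Equal Mass).* The mass $\mathsf m(C(a))$ does not depend on $a$. It is at most $|\mathbb S^{d-1}|\,\bar\omega$, where $\bar\omega$ is defined by $\coth\bar\omega=\det D$.

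*Proof.* Lemma III.3 covers $d=1$, so let $d\ge2$. Since $D\succ I$ and $Q_a(D^{-1}a)<0$, each cell is a nondegenerate ellipsoid. Put $y=Dx-a$. On the boundary of the cell, $1+\|x\|^2=\|y\|^2$. Since $\nabla_aQ_a=-2y$, differentiating the moving boundary gives

$$\nabla_a\,\mathsf m(C(a))=2\int_{\partial C(a)}\frac{y}{\|y\|^d}\,\frac{dS}{\|\nabla_xQ_a\|}.$$

The measure $dS/\|\nabla_xQ_a\|$ is the limit, as $\varepsilon\downarrow0$, of $\varepsilon^{-1}dx$ restricted to $\{0\le Q_a\le\varepsilon\}$. In polar coordinates $y=t\theta$, the right side therefore equals

$$\frac{2}{\det D}\int_{\mathbb S^{d-1}}\frac{\theta}{f_\theta'(t_\theta)}\,d\theta,\qquad f_\theta(t)=Q_a\big(D^{-1}(a+t\theta)\big).$$

Here $f_\theta$ is a strictly convex quadratic that is negative at $0$, and $t_\theta$ is its positive root. The slope $f_\theta'(t_\theta)$ is the square root of the discriminant, which is the same for $\theta$ and $-\theta$. The integrand is odd, so the gradient vanishes.

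It remains to bound the mass at $a=0$. The substitution $\xi=x/\sqrt{1+\|x\|^2}$ turns $\mathsf m$ into $d\xi/(1-\|\xi\|^2)$ and $C(0)$ into $\{\|D\xi\|\le1\}$. Hence

$$\mathsf m(C(0))=\frac1{\det D}\int_{\|w\|<1}\frac{dw}{1-\sum_i\mu_i^{-2}w_i^2}.$$

The integrand is convex in $(\ln\mu_1,\dots,\ln\mu_d)$. On the simplex $\ln\mu_i\ge0$, $\sum_i\ln\mu_i=\ln\det D$, the integral is thus largest at a vertex, say $D=\operatorname{diag}(\coth\bar\omega,1,\dots,1)$. There $C(0)$ is the slab $|x_1|\le\sinh\bar\omega$, whose mass is

$$\int_{-\sinh\bar\omega}^{\sinh\bar\omega}\frac{dx_1}{\sqrt{1+x_1^2}}\ \int_{\mathbb R^{d-1}}\frac{dz}{(1+\|z\|^2)^{d/2}}=2\bar\omega\cdot\frac{|\mathbb S^{d-1}|}{2}.\qquad∎$$

We are now ready to state the necessary conditions.

**Theorem III.5** *(Necessary Conditions on the Dwell Time).* Let a scheme of rank at most $d\ge1$ meet (O2) for some $P$. Then

1. $HT\le\ell(n,N)$ if $d=1$;
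2. $HT\le\ell(n/(8d),N)$ if $n\ge8d$.

The same bounds hold for $\ln|\det G|$ whenever $G\mathbb B$ is covered by $N$ unit balls centered in an affine subspace of dimension $d$.

*Proof.* By Proposition III.1 and Lemma III.2, it is enough to bound the right side of (3). For $d=1$, Lemma III.3 gives $\psi(\Phi)\ge\psi(N\omega_1)$, which proves the first claim.

For the second, we may assume $d'=d$, since $\ell$ is nonincreasing in its first argument. Put $r=\tanh\Phi$. In the variable $\xi$, the covered ball is $\|\xi\|\le r$. Comparing its mass with that of $N$ cells yields

$$N\bar\omega\ \ge\ \int_0^r\frac{t^{d-1}}{1-t^2}\,dt=\sum_{j\ge0}\frac{r^{d+2j}}{d+2j}.\tag{4}$$

We compare this series with $\operatorname{artanh}(r^{8d})=\sum_{i\ge0}r^{8d(2i+1)}/(2i+1)$. For every $i\ge0$,

$$\sum_{j:\ d+2j\le8d(2i+1)}\frac1{d+2j}\ \ge\ \frac12\ln\big(8(2i+1)\big)\ \ge\ 1+\frac12\ln(2i+1)\ \ge\ \sum_{l=0}^i\frac1{2l+1}.$$

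The difference of the two series, divided by $1-r$, thus has nonnegative coefficients. So (4) gives $\tanh(N\bar\omega)\ge r^{8d}$, that is, $\psi(\Phi)\ge\psi(N\bar\omega)/(8d)$. Since $\sum_i\psi(\omega_i)=\psi(\bar\omega)$, the claim follows. ∎

**Remark III.6** *(Peak and Average Rates).* Theorem III.5 uses only the first interval, so a general coder may transmit less often later. The covering constant also governs the average rate of coders with ellipsoidal quantization domains. Suppose that $E_k$ is the ellipsoid in use just after $t_k$, and that $e^{A(t_{k+1}-t_k)}E_k$ is covered by $N$ translates of $E_{k+1}$. Then

$$\operatorname{tr}(A)(t_{k+1}-t_k)+\ln\frac{\operatorname{vol}E_k}{\operatorname{vol}E_{k+1}}\le L(n,N).$$

If each $E_k$ fits in $\{V\le V_d(t_k)\}$, summing gives $Ht_k\le kL(n,N)+O(1)$. •

## IV. Static Control with Bounded Packet Size

In this section we make the following assumption.

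**(A)** Every eigenvalue of $A$ has real part at least $-\beta/2$, and $(A,Bg)$ is controllable for some $g\in\mathbb R^m$.

Call $T$ *regular* if no two eigenvalues of $A$ differ by a nonzero integer multiple of $2\pi\mathrm i/T$. This excludes only a discrete set of periods. For regular $T$, sampling with a zero-order hold preserves controllability [17].

### A. Exact Design at the Sampling Instants

Let $T$ be regular with $HT\le\ell(n,N)$. By (1), the expression in (2) tends to $-\infty$ as $\omega\downarrow0$. We can therefore choose $\omega$ with $\psi(\omega)-n\psi(N\omega)=HT$. Set

$$r=\tanh(N\omega),\qquad F=e^{\beta T/2}e^{AT},\qquad b=e^{\beta T/2}\int_0^Te^{As}Bg\,ds,$$

$$P^{-1}=\sum_{i\ge1}r^{2i}F^{-i}bb^T(F^{-i})^T,\qquad K=\frac{b^TPF}{b^TPb}.\tag{5}$$

By (A) and regularity, the series converges and is positive definite. This is the minimum-energy Lyapunov matrix used in [11], taken here for $F/r$. Let $\mathcal Q$ round to a nearest one of the $N$ levels

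$$u_j=\frac{\sinh((N+1-2j)\omega)}{\cosh(N\omega)},\qquad j=1,\dots,N,$$

and apply

$$u(t)=-g\sqrt{V_d(kT)}\ \mathcal Q\!\left(\frac{Kx(kT)}{\sqrt{V_d(kT)}}\right),\qquad t\in[kT,(k+1)T).\tag{6}$$

This scheme has rank at most one. It is static in the sense that neither side stores a state estimate or a quantization domain.

**Theorem IV.1** *(Static Controller Attaining the Bound).* Assume (A), and let $T$ be regular.

(i) Some scheme of rank at most one meets (O2) for some $P$ if and only if $HT\le\ell(n,N)$. In that case (5)–(6) is such a scheme.

(ii) If $HT<\ell(n,N)$, there are a design of the form (5)–(6) and constants $c,\kappa$ with the following property. For all disturbances bounded by $\nu$ and all $V_0\ge c\nu^2$, objective (O2) holds, and $V(x(t))\le\kappa V_d(t)$ for all $t\ge0$.

*Proof.* Necessity in (i) is Theorem III.5. For sufficiency, note that $z_k=x(kT)/\sqrt{V_d(kT)}$ obeys $z_{k+1}=Fz_k-b\,\mathcal Q(Kz_k)$. Work in coordinates with $P=I$, where (5) gives

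$$FF^T=r^2(I+bb^T).$$

Taking determinants, $1+\|b\|^2=e^{2HT}r^{-2n}=\coth^2\omega$, so $\|b\|=1/\sinh\omega$. By polar decomposition, $F/r$ is an orthogonal map $U$ followed by a stretch of factor $\coth\omega$ along $b$.

Let $\|z\|\le1$, and let $\zeta$ be the component of $Uz$ along $b$. Write $r\zeta=\sinh\phi/\cosh(N\omega)$, where $|\phi|\le N\omega$. Choose $j$ such that $\alpha=(N+1-2j)\omega$ is within $\omega$ of $\phi$. By Lemma III.3,

$$\|Fz-bu_j\|^2=\frac{(\coth\omega\sinh\phi-\sinh\alpha/\sinh\omega)^2-\sinh^2\phi}{\cosh^2(N\omega)}+r^2\|z\|^2\le1-r^2+r^2\|z\|^2\le1 .$$

A level nearest to $Kz$ minimizes the left side over $j$. Thus $\|z_k\|\le1$ for all $k$.

For (ii), compute the design with a rate $\beta'>\beta$ that still satisfies $(\operatorname{tr}A+n\beta'/2)T\le\ell(n,N)$, and keep the true $V_d$ in (6). If $V(x(kT))\le V_d(kT)$, the estimate above gives

$$\sqrt{V(x((k+1)T))}\le e^{-\beta'T/2}\sqrt{V_d(kT)}+c_1\nu,\qquad c_1=\int_0^T\|P^{1/2}e^{As}\|\,ds .$$

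We have $V_d((k+1)T)\ge e^{-\beta T}V_d(kT)$ and $V_d\ge V_0$. The induction therefore closes whenever $(e^{-\beta T/2}-e^{-\beta'T/2})\sqrt{V_0}\ge c_1\nu$. On each interval, the initial state, the input and the disturbance are bounded by fixed multiples of $\sqrt{V_d(kT)}$. Variation of constants then gives $\kappa$. ∎

When $N\omega$ is large, the outer levels have ratio close to $e^{2\omega}$, as in a logarithmic quantizer. The hyperbolic sine is an optimal way to close such a quantizer near the origin.

### B. One-Bit Design for All Times

We next show that the factor $n$ forced by one-bit packets is also the right order for (O1).

**Proposition IV.2** *(One-Bit Packets Without Overshoot).* Assume (A), let $A$ have real eigenvalues, and let $N=2$. A static scheme meets (O1) for some $P$ with $T=1/(16nH)$. No scheme meets (O1), for any $P$, with $T\ge1/(nH)$.

*Proof.* Two symbols give rank at most one, so the second claim follows from Theorem III.5 and Lemma II.1.

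For the first, put $\gamma=4H$ and $M=A+(\frac\beta2+\frac{\gamma}{4n})I$. Let $P\succ0$ solve $MP^{-1}+P^{-1}M^T=Bgg^TB^T$, and work in coordinates with $P=I$. Taking traces shows that $Bg=\sqrt\gamma\,\hat b$ for a unit vector $\hat b$. Since the eigenvalues are real,

$$\gamma^2=\|M+M^T\|_F^2=2\|M\|_F^2+2\operatorname{tr}(M^2)\ge2\|M\|^2 .$$

Put $z=x/\sqrt{V_d}$ and $s=\hat b^Tz$. On $[kT,(k+1)T)$, apply $u=-\frac12\sqrt{\gamma V_d(t)}\,g$ if $s(kT)\ge0$, and the opposite input otherwise. By symmetry, consider the first case. Then

$$\dot s=\hat b^TMz-\frac{\gamma s}{4n}-\frac\gamma2,\qquad \frac d{dt}\|z\|^2=\gamma\Big(s^2-s-\frac{\|z\|^2}{2n}\Big).$$

As long as $\|z\|\le1$, we have $|\dot s|\le\gamma(\frac1{\sqrt2}+\frac18+\frac12)<\frac43\gamma$. Since $T=1/(4n\gamma)$, it follows that $-\frac1{3n}\le s\le1$, and hence $s^2-s\le\frac7{18n}<\frac1{2n}$. So $\|z\|^2$ is strictly decreasing whenever it equals $1$, and $z$ cannot leave $\mathbb B$. ∎

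## V. Gain of General Controllers over Static Ones

A dynamic or multi-input controller can move the centers of the covering off a line, and so stretch the ellipsoid in several directions. We show that in high dimension this always costs more volume than it gains.

**Theorem V.1** *(Collinear Centers Are Optimal).* For each $N\ge2$ there is $n_0(N)$ such that $L(n,N)=\ell(n,N)$ for all $n\ge n_0(N)$. One may take $n_0(2)=2$. For such $n$, every scheme that meets (O2) for some $P$ satisfies $HT\le\ell(n,N)$.

*Proof.* Apply Theorem IV.1 with $HT=\ell(n,N)$ to a controllable single-input plant with positive eigenvalues. Proposition III.1 then gives $L\ge\ell$. For $N=2$ the reverse inequality is Theorem III.5.

Fix $N\ge3$, and suppose that $L(n,N)>\ell(n,N)$ for infinitely many $n$. Limits below are taken along these $n$. The letters $c,C$ denote positive constants that depend only on $N$.

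Lemma III.2 gives a coverable $(\Phi;\omega_1,\dots,\omega_d)$ with $d\le N-1$ and

$$0<\ell(n,N)<\sum_{i=1}^d\psi(\omega_i)-n\psi(\Phi).\tag{7}$$

Write $\omega=\omega_1$, $\Lambda=e^{\omega}$ and $\Delta=N\omega-\Phi$. Lemma III.3 gives $\Delta\ge0$, and then (7) and (2) force $d\ge2$. The number $2\Delta$ is the length wasted in covering the first axis. We derive incompatible upper and lower bounds on it.

*Step 1: An upper bound on the waste.* By (7) and (1),

$$n\psi(\Phi)<N\psi(\omega)\le N(\ln N+\psi(\Phi)).$$

Hence $\Phi\to\infty$ and $\omega\to\infty$. Lemma II.1 and (7) give $cn^{-1/(N-1)}\le N\psi(\omega)\le C\Lambda^{-2}$. Thus $n\ge c\Lambda^{2N-2}$, and so $n\psi(\Phi)\ge c\Lambda^{-2}e^{2\Delta}$.

Now insert $\ell(n,N)\ge\psi(\omega)-n\psi(\Phi+\Delta)$ in (7). By (1),

$$n\psi(\Phi)(1-e^{-2\Delta})\le N\psi(\omega_2)\le Ce^{-2\omega_2}.$$

The last two estimates imply

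$$\Delta\le Ce^{-2(\omega_2-\omega)}.\tag{8}$$

In particular, $\Delta$ is bounded. From here on we use only the planar covering associated with $(\Phi;\omega,\omega_2)$.

*Step 2: The waste tends to zero.* Suppose that a cell contains points $x,x'$ of norms $\sinh\phi\le\sinh\phi'$. Then

$$\mu_2\|x-x'\|\le\|D(x-x')\|\le\cosh\phi+\cosh\phi'.\tag{9}$$

Since $\|x-x'\|\ge\sinh\phi'-\sinh\phi$, this gives $\phi'-\phi\le2\omega_2$. So each cell meets the circle of radius $\sinh\phi$ only for $\phi$ in an interval of length $2\omega_2$.

If $\phi>\omega_2$, (9) also shows that no cell contains two antipodal points of that circle. When two closed sets cover a circle, one of them contains an antipodal pair. Hence at least three cells meet the circle for $\omega_2<\phi\le\Phi$, and at least one does for every $\phi\le\Phi$.

Integrating over $\phi$ yields $2N\omega_2\ge3\Phi-2\omega_2$. As $N\ge3$, we obtain $\omega_2\ge\frac98\omega-C$. By (8), $\Delta\to0$.

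*Step 3: Location of the cells.* Write points of the plane as $(s,y)$, and write the parameter of cell $j$ as $(\sinh\alpha_j/\sinh\omega,\ \eta_j)$, with $\alpha_1\ge\dots\ge\alpha_N$. By Lemma III.3, its defining quadratic is

$$Q_j(s,y)=q_j(s)+\eta_j^2-2\mu_2\eta_jy+\delta_2y^2,\qquad q_j(s)=\delta_1(s-s_j^-)(s-s_j^+),$$

where $\delta_i=1/\sinh^2\omega_i$ and $s_j^\pm=\sinh(\alpha_j\pm\omega)$.

The intervals $[\alpha_j-\omega,\alpha_j+\omega]$ cover $[-\Phi,\Phi]$, and all of them are needed because $\Delta<\omega$. Therefore $\alpha_1+\omega\ge\Phi$, $\alpha_j-\alpha_{j+1}\le2\omega$ and $\alpha_N-\omega\le-\Phi$. These inequalities give

$$|\alpha_j-\bar\alpha_j|\le\Delta,\qquad\bar\alpha_j\triangleq(N+1-2j)\omega .$$

A number $\phi$ with $|\phi-\bar\alpha_j|<\omega-\Delta$ lies in $[-\Phi,\Phi]$ and in no interval other than the $j$th. By continuity,

$$Q_j(\sinh\phi,0)\le0\qquad\text{for }|\phi-\bar\alpha_j|\le\omega-\Delta.\tag{10}$$

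Apply (10) at an endpoint of this range that is nearest to $0$. There $\sinh\phi$ is within $C\Delta e^{||\bar\alpha_j|-\omega|}$ of one root of $q_j$, and within $Ce^{|\bar\alpha_j|+\omega}$ of the other. Since $\eta_j^2\le-q_j(\sinh\phi)$ and $\delta_1\le C\Lambda^{-2}$,

$$\eta_j^2\le C\Delta\,\Lambda^{2\max\{1,\,|N+1-2j|\}-2}.$$

With $S=\Lambda^{N-2}$, this gives

$$|\eta_j|\le C\sqrt\Delta\,S\ \ \text{for all }j,\qquad|\eta_j|\le C\sqrt\Delta\,S\Lambda^{-2}\ \ \text{for }3\le j\le N-1.\tag{11}$$

*Step 4: A lower bound on the waste.* We examine the junction of cells 1 and 2. At the point $(\sinh((N-2)\omega-\Delta),0)$ we have $Q_2\le0\le Q_1$. At $(\sinh((N-2)\omega+\Delta),0)$ the inequalities are reversed. Hence $Q_1=Q_2$ at some point $(s_*,0)$ in between. It satisfies $s_*\sim S/2$, $|s_*-s_2^+|\le C\Delta S$ and $|s_*-s_2^-|\le CS$. Consequently,

$$Q_2(s_*,0)\ge q_2(s_*)\ge-C\delta_1\Delta S^2.\tag{12}$$

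The function $Q_1-Q_2$ is affine. Its coefficient of $s$ is $-2\mu_1(\sinh\alpha_1-\sinh\alpha_2)/\sinh\omega\sim-2S$. By (11), it vanishes on a line $s=s_*+\theta y$ with $|\theta|\le C\sqrt\Delta$.

Fix $R>0$, and consider the two points

$$z_\pm=(s_*\pm\theta RS,\ \pm RS)$$

of this line. Their first coordinates are $(\frac12+o(1))S$. For large $n$ they lie in the covered disc, whose radius is $\sinh\Phi\sim S\Lambda^2/2$.

No cell with $j\ge3$ contains either point when $n$ is large. Indeed, for such $j$ both roots of $q_j$ are at most $\sinh((N-4)\omega+\Delta)$, which is eventually below $S/10$. There are two cases:

- For $3\le j\le N-1$, we have $q_j\ge cS^2\Lambda^{-2}$ at $z_\pm$, while (11) gives $2\mu_2|\eta_j|RS=o(S^2\Lambda^{-2})$.
- For $j=N$, we also have $s_N^-\le-\sinh\Phi$. Thus $q_N\ge cS^2$ at $z_\pm$, while $2\mu_2|\eta_N|RS=o(S^2)$.

So each of $z_\pm$ lies in cell 1 or cell 2. Since $Q_1=Q_2$ on the line, $Q_2(z_\pm)\le0$. Averaging the two inequalities gives

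$$Q_2(s_*,0)+(\delta_1\theta^2+\delta_2)R^2S^2\le0 .$$

By (12), for all large $n$,

$$\Delta\ge cR^2\,\delta_2/\delta_1\ge cR^2e^{-2(\omega_2-\omega)},$$

with constants independent of $R$. For large enough $R$ this contradicts (8). The last claim of the theorem follows from Proposition III.1. ∎

Combining this theorem with Theorem III.5 gives a comparison that is uniform in the packet size.

**Corollary V.2** *(Static Versus General Controllers).* Assume (A). Let $T^*$ be the supremum of the dwell times for which some scheme meets (O2) for some $P$. Let $T^*_{\rm st}=\ell(n,N)/H$ be the supremum for the static controllers (6). Then

1. $T^*=T^*_{\rm st}$ if $n\ge n_0(N)$.
2. For each $\varepsilon>0$, $T^*\le(1+\varepsilon)T^*_{\rm st}$ unless $(n,N)$ belongs to a finite set that depends only on $\varepsilon$.

*Proof.* We have $\ell(n,N)\le HT^*\le L(n,N)$, so the first claim follows from Theorem V.1. For the second, it remains to show that $L/\ell\to1$ as $N\to\infty$, uniformly in $n$.

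If $n\le N^3$, this follows from $L\le\ln N$ and Lemma II.1. If $n>N^3$, put $n'=n/(8N)$. Theorem III.5 with $d=N$ gives $L(n,N)\le\ell(n',N)$. Let $\omega$ attain $\ell(n',N)$. Positivity and (1) imply $(n'-1)\psi(N\omega)<\ln N$, so $\omega\ge1/N$ for large $N$.

Put $\tau=\ln(16N)/(2N)$. By (1) and log-convexity,

$$n\psi(N(\omega+\tau))\le\tfrac12n'\psi(N\omega),\qquad\psi(\omega+\tau)\ge\vartheta_N\psi(\omega),\qquad\vartheta_N\triangleq\frac{\psi(1/N+\tau)}{\psi(1/N)}.$$

Since $\psi(t)\sim\ln(1/t)$ as $t\downarrow0$, we have $\vartheta_N\to1$. Once $\vartheta_N\ge\frac12$, evaluating (2) at $\omega+\tau$ gives $\ell(n,N)\ge\vartheta_N\ell(n',N)\ge\vartheta_NL(n,N)$. ∎

**Remark V.3** *(Some Restriction Is Needed).* Take $A=B=I_2$. The unit discs circumscribed about the squares of a grid of side $\sqrt2$ give two-input schemes with $e^{HT}=(2/\pi-o(1))N$ as $N\to\infty$. On the other hand, $\coth t\le1+1/t$ gives

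$$e^{\ell(2,N)}\le1+N\max_{t>0}\frac{\tanh^2t}{t}<1+0.59N .$$

Since $2/\pi>0.63$, we have $L(2,N)>\ell(2,N)$ for large $N$. •

## VI. Numerical Illustration

The table lists $p\ln2/\ell(n,2^p)$, evaluated from (2). This is the ratio of the least peak rate in Theorem IV.1 to the necessary rate $H\log_2e$ of [1]. The first column is a lower bound for all controllers.

| | $p=1$ | $p=2$ | $p=4$ |
|---|---|---|---|
| $n=2$ | 2.65 | 1.59 | 1.24 |
| $n=10$ | 13.8 | 3.03 | 1.59 |
| $n=100$ | 139 | 6.75 | 2.04 |

The plant simulated in [1] has eigenvalues $2$ and $3$, with $\beta\approx0.301$. The necessary and sufficient average rates of [1] are about $7.65$ and $14.9$ bits per unit time. With one-bit packets, every scheme in our model needs a peak rate of at least $20.2$. The controller (6) meets (O2), for its own matrix $P$, at rate $12.2$ with two-bit packets and $9.5$ with four-bit packets.

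## VII. Conclusions

We have replaced the volume comparison of [1] by the containment it approximates. For one held input, a packet of $N$ symbols offsets at most $\ell(n,N)$ units of logarithmic volume growth, rather than $\ln N$. Under (A), a static controller attains this value at the sampling instants for regular periods. For two symbols, or in high enough dimension, no use of memory, later timing or additional inputs improves on it.

The matrix $P$ in our designs is chosen rather than prescribed, and the threshold $n_0(N)$ is not explicit for $N\ge3$. We do not know whether one threshold serves for all $N$. The exact peak rate for (O1) also remains open. Our lower bounds apply to it, but we have matched their order only for one-bit packets and real eigenvalues.

## Appendix

*Proof of Lemma II.1.* Let $f(\omega)=\psi(\omega)-n\psi(N\omega)$. By (1),

$$f(\omega)\le\ln N-(n-1)\psi(N\omega).\tag{13}$$

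Thus $f\to-\infty$ as $\omega\downarrow0$. For large $\omega$, $f$ is positive and tends to $0$. So the supremum is positive and attained.

For the first claim, put $a=1/\cosh(2\omega)$. Then $f=\ln(1+a)+\frac{n-1}2\ln(1-a^2)$, whose derivative in $a$ is $(1-na)/(1-a^2)$. The maximum is at $a=1/n$.

For the second, put $q=e^{-2\omega}$, so that $f=2\operatorname{artanh}q-2n\operatorname{artanh}(q^N)$. By (13), the maximizing $q$ tends to $0$ as $n\to\infty$. Each $\operatorname{artanh}$ then equals its argument up to a factor $1+o(1)$. For $c_1,c_2>0$,

$$\max_{q>0}\,(c_1q-c_2nq^N)=c_1\Big(1-\frac1N\Big)\Big(\frac{c_1}{c_2nN}\Big)^{1/(N-1)},$$

and this maximizer also tends to $0$. Letting $c_1,c_2\to1$ proves the claim.

For the third, the upper bound follows from (13). For the lower bound, take $N\omega=\frac12\ln(2n+1)$. Then $n\psi(N\omega)=n\ln(1+1/n)\le1$ and $\psi(\omega)\ge\ln(1/\omega)$. ∎

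*Proof of Lemma III.2.* Choose orthonormal coordinates $(s,y)\in\mathbb R^d\times\mathbb R^{n-d}$ in which the centers are $(c_j,y_0)$, with a common $y_0$. Rotate the first factor so that the projection of $G\mathbb B$ onto it is $\{\sum_is_i^2/\sigma_i^2\le1\}$, with $\sigma_1\ge\dots\ge\sigma_d$. Define $r>0$ by $|\det G|=r^{n-d}\prod_i\sigma_i$.

By the Schur complement formula for $GG^T$, the slice of $G\mathbb B$ over a point $s$ of this projection has the volume of an $(n-d)$-ball of radius $r(1-\sum_is_i^2/\sigma_i^2)^{1/2}$. The slices of the covering balls over $s$ are concentric. Their union is therefore a ball of radius $(1-\min_j\|s-c_j\|^2)^{1/2}$. Comparing the two volumes gives

$$\min_j\|s-c_j\|^2\le1-r^2\Big(1-\sum_i\frac{s_i^2}{\sigma_i^2}\Big).\tag{14}$$

Taking $s=0$ shows that $r\le1$. Inequality (14) persists when $r$ decreases, so we may assume $r<1$ while keeping $r^{n-d}\prod_i\sigma_i>e^h$. Set

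$$\Phi=\operatorname{artanh}r,\qquad\mu_i=\frac{\sigma_i}{r},\qquad x_i=\frac{s_i}{\mu_i\sqrt{1-r^2}},\qquad a_j=\frac{c_j}{\sqrt{1-r^2}}.$$

With $D=\operatorname{diag}(\mu_i)$, inequality (14) says that $\min_j\|Dx-a_j\|^2\le1+\|x\|^2$ whenever $\|x\|\le\sinh\Phi$. Also, $r^n\prod_i\mu_i>e^h\ge1$, so $\mu_1>1$. Delete the coordinates with $\mu_i\le1$. This preserves the covering and does not decrease the product. Writing the remaining $\mu_i$ as $\coth\omega_i$ gives (3). ∎
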